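# Mixture Proportion Estimation in Subexponential Time via Adaptive Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture proportion estimation (MPE), one sees $N$ samples from a mixture and $N$ from one of its components, and must find the weight of that component. A standard assumption is that some ball, called an anchor, has mass $\gamma$ under the observed component and none under the other. In $d$ dimensions, the known estimator for this assumption takes time $N^{O(d)}$, and the efficient estimators need more assumptions. We determine what the anchor assumption alone costs. For arbitrary distributions with $O(\log d)$-bit features, we give an estimator that runs in time polynomial in $N$ and $d$, needs no knowledge of $\gamma$, and converges at rate $N^{-1/2}$. For $\gamma\ge 1/\mathrm{poly}(d)$ it is accurate once $N=d^{O(\sqrt d)}$, and we prove a matching statistical query lower bound. The estimator uses a sequence of kernel mean embeddings, each chosen in light of the previous ones. We also show that every fixed kernel needs exponential precision on some instance that this estimator solves with polynomially many samples.

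## 1. Introduction

In mixture proportion estimation we observe a sample from $F=(1-\kappa^*)G+\kappa^*H$ and a sample from $H$, and we want $\kappa^*$. No sample from $G$ is available. This number is the class prior in learning from positive and unlabelled data. Two such numbers determine the noise rates in classification with label noise (Scott et al., 2013).

Some assumption is needed to identify $\kappa^*$. The *anchor set condition* asks for a simple set $A$, such as a ball, with $G(A)=0$ and $H(A)\ge\gamma$. Scott (2015) showed that the estimator of Blanchard et al. (2010) then converges at rate $N^{-1/2}$, up to logarithms. That estimator searches over all balls, which takes time $N^{O(d)}$.

Ramaswamy, Scott and Tewari (2016) set out to remove this cost. Their kernel estimator is efficient, but its rate rests on a different assumption, kernel separability. As they remark, their analysis gives no rate from an anchor set alone. This leaves open how much computation MPE requires under the anchor set condition.

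We answer this for data of moderate precision. Let the features take values in $\{0,\dots,B\}$, and put $D=(d+2)\log((d+2)B)$. Our main result is an estimator, computable in time polynomial in $N$ and $D$, such that at any fixed confidence level

$$0\le\hat\kappa-\kappa^*\lesssim\frac{D^4}{\gamma\sqrt N}\,\exp\!\Big(O\Big(\frac{D\log(1/\gamma)}{\log N}\Big)\Big).$$

This holds for all $G$ and $H$ that have an anchor ball or halfspace. Accuracy $\epsilon$ therefore costs

$$(D/\gamma\epsilon)^{O(1)}\exp\big(O(\sqrt{D\log(1/\gamma)})\big)$$

samples and time. Real-valued data are covered too, with $B$ of order $\sqrt d$ divided by the distance from the anchor to the support of $G$. Three lower bounds accompany the result.

- For $B=1/\gamma=d^2$, the statistical query complexity of MPE is $d^{\Theta(\sqrt d)}$, so the exponent is optimal up to a constant.
- The factor multiplying $N^{-1/2}$ cannot be made polynomial in $d/\gamma$ with $e^{o(d)}$ statistical queries.
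- For every fixed kernel, the guarantees of Ramaswamy et al. need $e^{\Omega(d)}$ samples on some instance that our estimator solves with $\mathrm{poly}(d)$.

Section 2 fixes notation. Section 3 shows that every ball through enough random points of $H$ has noticeable mass. Section 4 shows how to find such a ball that nearly avoids $G$, and defines the estimator. Section 5 gives its convergence rate and Section 6 the lower bounds. Section 7 discusses earlier work and Section 8 concludes. Full proofs are in the supplementary material.

## 2. Problem Setup and Notations

Let $F=(1-\kappa^*)G+\kappa^*H$ with $\kappa^*\in[0,1]$. We have $N$ i.i.d. points from $F$ and, independently, $N$ from $H$. Their empirical distributions are $\hat F$ and $\hat H$. If the sample sizes differ, $N$ is the smaller one.

Unless stated otherwise, the domain is $\mathcal X=\{0,\dots,B\}^d$ with $B,d\ge1$. Put

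$$p=d+2,\qquad D=p\log(pB),\qquad z(x)=(1,x,\|x\|^2)\in\mathbb Z^p .$$

For $w\in\mathbb R^p$ let $S_w=\{x\in\mathcal X:\langle w,z(x)\rangle\ge0\}$, and let $\mathcal S=\{S_w:w\in\mathbb R^p\}$. This family contains the traces on $\mathcal X$ of all balls, complements of balls and halfspaces. Its VC dimension is at most $p$.

Logarithms are natural, so $3\le p\le D$. We write $\mathbb B$ for the unit ball of $\mathbb R^p$, and $C$ for absolute constants that may change from line to line. For a confidence parameter $\delta\in(0,1/4]$, put $N_\delta=N/\log(1/\delta)$.

By the uniform convergence theorem for VC classes (Devroye and Lugosi, 2001), there is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta/3$,

$$\sup_{S\in\mathcal S}\max\big(|\hat F(S)-F(S)|,\,|\hat H(S)-H(S)|\big)\le\Delta:=C_0\sqrt{\frac{p+\log(1/\delta)}{N}}.$$

Call this event $E_\delta$.

## 3. Sets Through Random Seeds

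For any set $S$ with $H(S)>0$,

$$\frac{F(S)}{H(S)}=\kappa^*+\frac{(1-\kappa^*)G(S)}{H(S)}.$$

So we want a set that is nearly empty under $G$ but not too small under $H$. A lower bound on $H(S_w)$ is a nonconvex constraint on $w$. We replace it with linear constraints, by requiring $S_w$ to contain a few points drawn from $H$. We call these points *seeds*.

A tuple of seeds is **$\eta$-heavy** if every $S\in\mathcal S$ that contains all of them has $H(S)\ge\eta$.

**Lemma 1.** *Let $1\le t\le\lceil D\rceil$ and $\eta>0$. A tuple of $t$ independent draws from $H$ fails to be $\eta$-heavy with probability at most $2e^{3D}(2t\eta)^t$. In particular, let $H(A)\ge\gamma$ and*

$$\eta_t=\frac{\gamma}{8t}\,e^{-3D/t}.$$

*Then with probability at least $\gamma^t/2$, the tuple lies in $A$ and is $\eta_t$-heavy.*

*Proof (Sketch).* A light set through the seeds would separate them from many further draws. A separable subset of a sample is determined by the sum of its vectors $z(x)$, and there are at most $e^{3D}$ possible sums. Exchangeability finishes the argument. ∎

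About $\gamma^{-t}$ trials place all seeds in the anchor, and the mass guaranteed is about $e^{-3D/t}$. Balancing these two costs produces the square root in our exponent.

## 4. Mixture Proportion Estimation under an Anchor Set Condition

**Definition 2.** The pair $G,H$ satisfies the *anchor set condition with margin $\gamma\in(0,1]$ and tolerance $\beta\ge0$* if some $A\in\mathcal S$ has $H(A)\ge\gamma$ and $G(A)\le\beta$.

The usual condition is the case $\beta=0$. No distance between $A$ and the support of $G$ is assumed.

Given seeds in $A$ and a sample from $G$, a linear program would find a suitable set. We have no such sample. However, for a candidate $\kappa$ slightly below $\kappa^*$, the residual $\mu=F-\kappa H$ is a nonnegative measure that nearly vanishes on $A$. Its mean embedding can be estimated for any bounded kernel.

We maintain an ellipsoid $c+L\mathbb B$ of candidate vectors $w$, with $L$ invertible. The ellipsoid determines the feature map

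$$u(x)=\frac{L^\top z(x)}{\|L^\top z(x)\|},\qquad\psi(x)=\mathbf 1[x\in S_c]\,\big(1,\ u(x),\ u(x)u(x)^\top\big).$$

This is a quadratic kernel restricted to $S_c$, and $\|\psi(x)\|\le\sqrt3$. The embedding $\int\psi\,d\mu$ will give a quadratic inequality that shrinks the ellipsoid.

Call $(g,\Sigma)$ **admissible** if $\Sigma$ is symmetric, $\operatorname{tr}\Sigma\ge9/10$, $\|\Sigma\|_F\le2$ and $\|g\|\le2$.

**Lemma 3.** *From a rational admissible pair $(g,\Sigma)$ one can compute, in polynomial time, a vector $y_1$ and an invertible matrix $L_1$ such that $|\det L_1|\le e^{-1/(100p)}$ and*

$$\Big\{y\in\mathbb B:\ y^\top\Sigma y+\langle g,y\rangle\le\frac1{4p}\Big\}\subseteq y_1+L_1\mathbb B .$$

*The entries of $y_1$ and $L_1$ have $O(\log p)$ binary digits.*

Let $T=\lceil400p^2D\rceil$. Reserve the first $\lfloor N/2\rfloor$ points from $H$ as seeds. From the other points of $H$, and from the points of $F$, form $T$ disjoint batches each, of size $\lfloor N/(2T)\rfloor$.

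> **Algorithm 1: Seeded cutting**
>
> **Input:** a tuple of seeds and a candidate $\kappa\in[0,1]$. **Output:** a list of sets in $\mathcal S$.
>
> Set $c=0$ and $L=(pB)^{2p+2}I$. For $j=1,\dots,T$:
>
> 1. If some seed $x$ lies outside $S_c$, set $g=-u(x)$ and $\Sigma=u(x)u(x)^\top$, and go to step 4.
> 2. Add $S_c$ to the list. Let $(\hat a,\hat g,\hat\Sigma)$ be the mean of $\psi$ on the $j$th batch from $F$, minus $\kappa$ times its mean on the $j$th batch from $H$.
> 3. Stop if $\hat a\le0$. Otherwise set $g=\hat g/\hat a$ and $\Sigma=\hat\Sigma/\hat a$, and stop if this pair is not admissible.
> 4. Apply Lemma 3 and replace $(c,L)$ by $(c+Ly_1,\,LL_1)$.

**Lemma 4.** *Let $\kappa\le\kappa^*$ and $\mu=F-\kappa H$, and let all seeds lie in $A\in\mathcal S$. Suppose every estimate made in step 2 is within Euclidean distance $\xi>0$ of $\int\psi\,d\mu$. Then Algorithm 1 lists a set $S$ that contains all the seeds and satisfies*

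$$\mu(S)\le10p\,(\xi+\mu(A)).$$

*Proof (Sketch).* Suppose $c+Ly$ defines $A$ and $y\in\mathbb B$. Then $\langle u(x),y\rangle\in[-1,0)$ on $S_c\setminus A$, so $\langle u,y\rangle^2+\langle u,y\rangle\le0$ there. Integrating against $\mu$ gives the inequality in Lemma 3 unless $\mu(S_c)$ is small. The volume cannot shrink $T$ times. ∎

**The estimator.** For each $t=1,\dots,\lceil D\rceil$, split the reserved points into $\lfloor N/(2t)\rfloor$ disjoint $t$-tuples. Run Algorithm 1 on every tuple and every $\kappa\in\{0,1/N,\dots,1\}$, using the same batches in all runs. Let $\mathcal L$ be the collection of listed sets that have $\hat H(S)>\Delta$. The *seeded estimator* is

$$\hat\kappa=\min\Big\{1,\ \min_{S\in\mathcal L}\frac{\hat F(S)+\Delta}{\hat H(S)-\Delta}\Big\}.$$

If $N<2T$ or $\mathcal L$ is empty, set $\hat\kappa=1$. This is the estimator of Blanchard et al. (2010) with its search confined to $\mathcal L$. It uses neither $\gamma$ nor $\beta$.

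## 5. Convergence of the Seeded Estimator

**Theorem 5.** *The seeded estimator can be computed with $N^3\,\mathrm{poly}(D,\log N)$ bit operations. Let $\delta\in(0,1/4]$ and $N_\delta>1$, and let $G,H$ satisfy the anchor set condition with margin $\gamma$ and tolerance $\beta$. Then with probability at least $1-\delta$,*

$$0\le\hat\kappa-\kappa^*\le\frac{CD^4}{\gamma}\exp\!\Big(\frac{12D\log(1/\gamma)}{\log N_\delta}\Big)\Big(\beta+\frac1{\sqrt{N_\delta}}\Big).\tag{1}$$

*The left inequality holds on $E_\delta$ with no assumption on $G$ and $H$.*

*Proof (Sketch).* Choose $t$ with $\gamma^t\approx N_\delta^{-1/2}$. By Lemma 1, some tuple lies in the anchor and is $\eta_t$-heavy. Run it with the grid value just below $\kappa^*$. Lemma 4 gives a listed set of small residual mass, and this set has $H$-mass at least $\eta_t$. ∎

The exponential factor in (1) decreases to $1$ as $N$ grows. It is at most $N_\delta^{\theta}$ as soon as $\log^2N_\delta\ge12D\log(1/\gamma)/\theta$.

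To compare with lower bounds we use the statistical query (SQ) model of Kearns (1998). An *SQ estimator* knows $H$ exactly. It learns about $F$ by adaptively choosing $Q$ functions $f:\mathcal X\to[-1,1]$, and for each it receives an arbitrary number within $\tau$ of $\mathbf E_Ff$. The precision $\tau$ plays the role of $N^{-1/2}$.

**Corollary 6.** *Let $\beta=0$, $\delta=1/4$ and $\epsilon\in(0,1)$. The error is at most $\epsilon$ with probability at least $3/4$ whenever*

$$N\ge N_0:=\Big\lceil(D/\gamma\epsilon)^{C}\exp\big(7\sqrt{D\log(1/\gamma)}\big)\Big\rceil.$$

*An SQ estimator has the same guarantee with $Q=\mathrm{poly}(N_0)$ and $\tau=N_0^{-1/2}$.*

For data in $[0,1]^d$, run the estimator on the rounded points $\lfloor2^jx\rfloor$, with $B=2^j$ and confidence parameter $\delta_j=\delta/(2j^2)$, for $j=1,\dots,N$. Return the smallest value. This takes time $\mathrm{poly}(N,d)$.

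**Corollary 7.** *Let $G,H$ be any distributions on $[0,1]^d$. Let $A$ be a closed ball or halfspace with $H(A)\ge\gamma$ and $G\{x:\operatorname{dist}(x,A)<\rho\}\le\beta$, where $\rho\in(0,1]$. Let $j$ be the least integer with $2^j>2\sqrt d/\rho$, and suppose $N_{\delta_j}>1$. With probability at least $1-\delta$, the returned value satisfies (1) with $B=2^j$ and with $\delta_j$ in place of $\delta$. Here $D=O(d\log(2d/\rho))$.*

**Remark.** Any compact anchor set in the sense of Ramaswamy et al. contains a point of $\operatorname{supp}(H)$ at positive distance from $\operatorname{supp}(G)$. A small ball around that point satisfies Corollary 7 with $\beta=0$. So on bounded Euclidean domains, their anchor set condition always gives the rate $N^{-1/2}$, in a running time whose degree does not depend on $d$.

## 6. Lower Bounds

In Theorems 8 and 10 and Corollary 9, an estimator *has error below $\epsilon$* if $|\hat\kappa-\kappa^*|<\epsilon$ with probability at least $2/3$ on every instance with margin $\gamma$ and tolerance $0$. The hard anchors are halfspaces. Since $\mathcal X$ is finite, they are also traces of balls.

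**Theorem 8.** *Let $q$ be prime and $\ell\ge2$. Suppose $d\ge\ell(\ell+3)/2$, $B\ge(q-1)^2$ and $\gamma\le1/(2\ell(q-1)^2)$. Every SQ estimator with error below $1/4$ has*

$$Q/\tau^2>q^{\ell-2}/3 .$$

*Consequently, for $B=1/\gamma=d^2$, the least possible value of $Q/\tau^2$ is $d^{\Theta(\sqrt d)}$.*

*Proof (Sketch).* Let $H$ be uniform on $\mathbb Z_q^\ell$, and let $G$ be uniform on a hidden hyperplane. Some integer level set of the hidden linear form is an anchor. It becomes a halfspace in quadratic features. ∎

The case $q=2$ gives evidence against all algorithms. Recall the problem of *learning parity with noise* (LPN) on $r$ bits. One must distinguish uniform samples from samples $(a,\langle s,a\rangle+e\bmod2)$, where $a\in\{0,1\}^r$ is uniform, $s$ is secret and $e\sim\mathrm{Bernoulli}(1/4)$. Blum et al. (2003) solve it in time $2^{O(r/\log r)}$.

**Corollary 9.** *If LPN requires time $2^{\Omega(r/\log r)}$, then every estimator with error below $1/4$ for $B=1$ and $\gamma=1/(3\sqrt d)$ requires time $2^{\Omega(\sqrt d/\log d)}$.*

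Exhaustive search has error $\mathrm{poly}(d/\gamma)/\sqrt N$ at every sample size. The next result shows that no subexponential SQ estimator matches this.

**Theorem 10.** *Let $J,M$ be positive integers with $d\ge JM+1$, $\gamma\le2^{-J-1}$ and $\log(4Q)\ge J$. If an SQ estimator has error below $\epsilon\le1/4$, then*

$$\epsilon>\frac\tau4\Big(\frac{JM}{2e\log(4Q)}\Big)^{J/2}.$$

*In particular, for $\gamma=1/d$ and $Q=e^{o(d)}$ we have $\epsilon\ge\tau\,d^{\omega(1)}$.*

Finally we consider a single kernel $k$, with mean embedding $\phi(P)=\mathbf E_{X\sim P}\,k(X,\cdot)$. Ramaswamy et al. call $k,G,H$ *separable* with margin $\alpha$ and tolerance $\beta'$ if some $h$ in the RKHS unit ball satisfies

$$\mathbf E_Gh\le\inf h+\beta'\le\mathbf E_Hh-\alpha.$$

Their error bounds contain a bias of order $\beta'/\alpha$ and require $N\gtrsim\alpha^{-2}$.

**Theorem 11.** *Let $d\ge3$, and let $k$ be a continuous kernel on the unit sphere of $\mathbb R^d$ with $k(x,x)\le1$. There are distributions $H,G_0,G_1$ on the sphere, and a ball $A$ with $H(A)=1$ at distance at least $1/(4d^2)$ from the supports of $G_0$ and $G_1$, such that $F_0=G_0$ and $F_1=(G_1+H)/2$ satisfy*

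$$\|\phi(F_0)-\phi(F_1)\|\le6e^{-(d-1)/8}.$$

*If $k,G_0,H$ are separable with $\beta'\le\alpha/2$, then $\alpha\le24e^{-(d-1)/8}$.*

The two proportions here are $0$ and $1/2$, yet the embeddings are exponentially close. After rescaling, Corollary 7 with $\gamma=1$ gives error $\mathrm{poly}(d)/\sqrt N$ on both instances.

## 7. Other Methods for Mixture Proportion Estimation

Blanchard et al. (2010) and Scott (2015) provide the ratio estimator and its statistical theory. Ramaswamy et al. (2016) provide the idea of working with the embedding of the residual $F-\kappa H$. We keep both and change how the set is found.

Elkan and Noto (2008) and Garg et al. (2021) estimate $\kappa^*$ from the scores of a trained classifier. The guarantee of Garg et al. is good when the highest scores form a nearly pure region of noticeable mass. It does not show that training finds such a region. Lemmas 1 and 4 do this under the anchor set condition.

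Finding a pure region is related to reliable learning (Kalai et al., 2012). Kanade and Thaler (2014) treat halfspaces of low integer weight, and Diakonikolas et al. (2024) treat Gaussian marginals. An agnostic learner could also be used for MPE. The fastest published distribution-free learner for general halfspaces that we know of takes time $2^{O(d/\log\log d)}$ at fixed accuracy (arXiv:2612.42369).

The closest algorithmic work is that of Patel and Vempala (2026), following Alman et al. (2026). They learn polyhedra by guessing a few points beyond one facet and separating them from many points of the other class. That seeding strategy, and the square-root balance it leads to, are theirs. Their algorithm needs correctly labelled points of the other class, and its analysis needs a geometric margin. MPE supplies no such labels, and Theorem 5 assumes no such margin.

The uniqueness of sums in Lemma 1 is the argument of Chow (1961). Lemma 4 follows the line of noise-tolerant halfspace learning by rescaling (Cohen, 1997; Blum et al., 1998; Dunagan and Vempala, 2008). We prove the form we need directly.

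The lower bounds adapt known methods. Theorem 8 combines the orthogonality argument of Blum et al. (1994) with a lifting in the manner of Klivans and Sherstov (2007). Theorem 10 uses planted constraints and hypercontractivity, as in Feldman et al. (2015). Spherical harmonics were used to limit kernel classifiers by Daniely et al. (2014).

## 8. Conclusion

Under the anchor set condition alone, MPE has a polynomial-time estimator that converges at rate $N^{-1/2}$. For polynomial $B$ and $1/\gamma$ it is accurate from $N=d^{O(\sqrt d)}$ on, and this is optimal in the SQ model.

The results are theoretical, and we report no experiments. We have not removed the dependence on the precision $\log B$, or on $\log(1/\rho)$. We also have no matching lower bound for constant $\gamma<1$.

---

# Supplementary Material

## A. Proof of Lemma 1

Let $M=\lfloor1/(2\eta)\rfloor$, and draw $x_1,\dots,x_{t+M}$ independently from $H$. The first $t$ are the seeds. Call an index set $I$ of size $t$ *separated* if some $S_w$ satisfies $x_i\in S_w\iff i\in I$.

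Suppose $I$ is separated by $w$, and $I'\ne I$ also has size $t$. Then

$$\Big\langle w,\sum_{i\in I}z(x_i)-\sum_{i\in I'}z(x_i)\Big\rangle=\sum_{i\in I\setminus I'}\langle w,z(x_i)\rangle-\sum_{i\in I'\setminus I}\langle w,z(x_i)\rangle>0.$$

So distinct separated sets have distinct sums.

We have $t\le2D\le p^2B$. The number of possible sums is therefore at most

$$(tB+1)^d(tdB^2+1)\le(pB)^{3p}=e^{3D}.$$

By exchangeability, and since $M+t\ge1/(2\eta)$,

$$\Pr(\{1,\dots,t\}\text{ is separated})\le e^{3D}\Big/\binom{M+t}{t}\le e^{3D}\Big(\frac t{M+t}\Big)^t\le e^{3D}(2t\eta)^t .$$

If the seeds are not $\eta$-heavy, choose a set $S\in\mathcal S$ containing them with $H(S)<\eta$. Given the seeds, the other $M$ points all miss $S$ with probability at least $1-M\eta\ge1/2$. In that case $\{1,\dots,t\}$ is separated. This proves the first claim.

At $\eta=\eta_t$ the bound equals $2(\gamma/4)^t\le\gamma^t/2$. The seeds all lie in $A$ with probability at least $\gamma^t$, which proves the second claim. ∎

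## B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $\lambda=1/(8p)\le1/24$ and $P=I+\lambda\Sigma$. The eigenvalues of $P$ lie in $[11/12,13/12]$.

Add $\lambda$ times the quadratic inequality to $\|y\|^2\le1$ and complete the square. The set in the lemma then lies in

$$\mathcal E=\{y:(y-y_0)^\top P(y-y_0)\le\varrho^2\},\qquad y_0=-\tfrac\lambda2P^{-1}g,$$

where

$$1\le\varrho^2=1+\frac\lambda{4p}+\frac{\lambda^2}4g^\top P^{-1}g\le1+\frac\lambda{4p}+\frac{12}{11}\lambda^2 .$$

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $\log\det P\ge\frac9{10}\lambda-4\lambda^2$. Hence

$$2\log\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathbb B}=p\log\varrho^2-\log\det P\le\lambda\Big(\frac14+\frac3{22}-\frac9{10}+\frac16\Big)\le-\frac\lambda3 .$$

The volume ratio is thus at most $e^{-1/(48p)}$.

All semi-axes of $\mathcal E$ lie in $[1/2,2]$. Round $y_0$ and $(1+\frac1{200p^2})\varrho P^{-1/2}$ to $C\log p$ binary digits, obtaining $y_1$ and $L_1$. For large enough $C$, the ellipsoid $y_1+L_1\mathbb B$ contains $\mathcal E$ and lies within the dilate of $\mathcal E$ about $y_0$ by $1+\frac1{100p^2}$. Therefore

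$$|\det L_1|\le e^{-1/(48p)+1/(100p)}\le e^{-1/(100p)}.\qquad∎$$

**Proof of Lemma 4.**

*Step 1: a ball of vectors that define $A$.* Let $Z=(pB)^2$, so that $\|z(x)\|_1+1\le Z$ on $\mathcal X$. Consider the system

$$\langle w,z(x)\rangle\ge1\quad(x\in A),\qquad\langle w,z(x)\rangle\le-1\quad(x\in\mathcal X\setminus A).$$

It is feasible, because $\mathcal X$ is finite: take a vector defining $A$, raise its first coordinate slightly, and rescale.

A minimal face of this polyhedron is the solution set of a subsystem taken with equality. By Cramer's rule and Hadamard's inequality, it contains a point $w^*$ with $\|w^*\|_\infty\le Z^p$.

Let $W$ be the ball of radius $r=1/(2Z)$ about $w^*$. Every $w\in W$ has $\langle w,z(x)\rangle\ge1/2$ on $A$ and $\langle w,z(x)\rangle\le-1/2$ off $A$. The initial ellipsoid has radius $R=Z^{p+1}$ and contains $W$. Moreover,

$$\log(R/r)=\log2+(2p+4)\log(pB)<4D.$$

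*Step 2: the cuts keep $W$.* Every listed set contains the seeds. Suppose, for contradiction, that every listed set has $\mu(S)>10p(\xi+\mu(A))$. We show by induction that the algorithm does not stop early and that $W\subseteq c+L\mathbb B$ throughout. Take $w=c+Ly\in W$ with $y\in\mathbb B$.

If a seed $x$ lies outside $S_c$, then $\langle w-c,z(x)\rangle>0$, so $\langle u(x),y\rangle\in(0,1]$. The pair chosen in step 1 is admissible, and

$$y^\top\Sigma y+\langle g,y\rangle=\langle u(x),y\rangle^2-\langle u(x),y\rangle\le0 .$$

Otherwise write $\int\psi\,d\mu=(a,g_0,\Sigma_0)$. Here $a=\mu(S_c)>10p(\xi+\mu(A))$. Since $\mu\ge0$, we have $\operatorname{tr}\Sigma_0=a$ and $\|g_0\|,\|\Sigma_0\|_F\le a$. Also $\xi\le a/30$, so $\hat a\ge29a/30>0$. The pair in step 3 is admissible, because

$$\operatorname{tr}\Sigma\ge\frac{a-\sqrt p\,\xi}{a+\xi}\ge\frac{1-1/(10\sqrt3)}{31/30}>\frac9{10},\qquad\|g\|,\|\Sigma\|_F\le\frac{a+\xi}{a-\xi}<2 .$$

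On $S_c\setminus A$ we have $\langle w-c,z(x)\rangle<0$, and hence $\langle u,y\rangle^2+\langle u,y\rangle\le0$. On $A$ this expression is at most $2$. Integrating over $S_c$ and allowing for the estimation error gives

$$y^\top\Sigma y+\langle g,y\rangle\le\frac{2\mu(A)+2\xi}{\hat a}\le\frac{30}{29}\cdot\frac1{5p}<\frac1{4p}.$$

In both cases Lemma 3 keeps $W$ in the next ellipsoid.

*Step 3: volume.* After $T$ rounds, $r^p\le R^pe^{-T/(100p)}\le R^pe^{-4pD}$. This contradicts Step 1. ∎

## C. Proofs of Theorem 5 and Corollaries 6 and 7

**Proof of Theorem 5.**

*Running time.* There are $O(N^2D)$ runs, each with at most $T$ rounds. Each round, together with the evaluation of its listed set, reads $O(N)$ points. By Lemma 3, the entries of $c$ and $L$ have $\mathrm{poly}(D)$ bits.

It suffices to compute $u(x)$ to $C\log(pN)$ digits. This changes the estimates in step 2 by at most $1/N$. The pair in step 1 stays admissible, and its inequality holds within the slack $1/(4p)$ of Lemma 3.

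*Lower bound.* On $E_\delta$, every $S\in\mathcal S$ satisfies

$$\hat F(S)+\Delta\ge F(S)\ge\kappa^*H(S)\ge\kappa^*(\hat H(S)-\Delta).$$

Hence $\hat\kappa\ge\kappa^*$.

*A good tuple.* We may assume $\gamma\sqrt{N_\delta}\ge CD^4$, since otherwise the right side of (1) exceeds $1$. Then $N\ge2T$. Put

$$t=\min\Big\{\lceil D\rceil,\ \Big\lfloor\frac{\log N_\delta}{2\log(1/\gamma)}\Big\rfloor\Big\}\ge1,$$

with $t=\lceil D\rceil$ if $\gamma=1$. Then $\gamma^t\ge N_\delta^{-1/2}$ and $1/t\le1/D+4\log(1/\gamma)/\log N_\delta$. Thus

$$\frac1{\eta_t}\le\frac{16e^3D}\gamma\exp\!\Big(\frac{12D\log(1/\gamma)}{\log N_\delta}\Big).\tag{2}$$

There are at least $N/(4t)$ independent $t$-tuples. By Lemma 1, the probability that none both lies in the anchor $A$ and is $\eta_t$-heavy is at most

$$\exp\big(-N\gamma^t/(8t)\big)\le\delta^{\sqrt{N_\delta}/(8t)}\le\delta^2\le\delta/3 .$$

Condition on the reserved points and fix the first such tuple. Let $\kappa=\lfloor N\kappa^*\rfloor/N$. Then $\mu=(1-\kappa^*)G+(\kappa^*-\kappa)H$ satisfies $\mu(A)\le\beta+1/N$. We analyse only the run with this tuple and this $\kappa$.

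*Accurate embeddings.* In round $j$, the map $\psi$ is determined by the seeds and the earlier batches. Consider the mean of $n'$ i.i.d. vectors of norm at most $\sqrt3$. Its expected error is at most $\sqrt{3/n'}$. By McDiarmid's inequality, the error exceeds $\sqrt{3/n'}\,(1+\sqrt{2\log(1/\delta')})$ with probability at most $\delta'$.

Apply this conditionally to each of the $2T$ batches, with $n'\ge N/(4T)$ and $\delta'=\delta/(6T)$. With probability at least $1-\delta/3$, the hypothesis of Lemma 4 holds with

$$\xi=C\sqrt{T\log(6T/\delta)/N}\le CD^2/\sqrt{N_\delta}.$$

The run therefore lists a set $S$ that contains the seeds and has

$$(1-\kappa^*)G(S)\le\mu(S)\le CD^3(\beta+N_\delta^{-1/2}).\tag{3}$$

Since the seeds are heavy, $H(S)\ge\eta_t$.

*Conclusion.* Assume also $E_\delta$. The total failure probability is at most $\delta$. If $\eta_t\ge4\Delta$, then $S\in\mathcal L$ and

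$$\hat\kappa-\kappa^*\le\frac{F(S)+2\Delta}{H(S)-2\Delta}-\kappa^*\le\frac{2\big((1-\kappa^*)G(S)+4\Delta\big)}{\eta_t}.$$

If $\eta_t<4\Delta$, the last expression exceeds $1$ and is still an upper bound. Combining it with (2), (3) and $\Delta\le C\sqrt{D/N_\delta}$ gives (1). ∎

**Proof of Corollary 6.** For $N\ge N_0$ we have $\log^2N_\delta\ge48D\log(1/\gamma)$. The right side of (1) is then at most $CD^4/(\gamma N_\delta^{1/4})\le\epsilon$.

For the SQ version, take $N=N_0$. Draw the seeds from the known $H$ and compute all $H$-expectations exactly. Use queries for the $F$-means of the at most $4p^2$ coordinates of $\psi$, and for $F(S)$ on each listed set. The errors are at most $2p/\sqrt N\le\xi$ and $1/\sqrt N\le\Delta$ respectively, so the proof of Theorem 5 applies. ∎

**Proof of Corollary 7.** Rounding preserves the mixture identity. The map $x\mapsto2^{-j}\lfloor2^jx\rfloor$ moves each point by less than $\rho/2$.

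Let $A'$ be the closed $\rho/2$-neighbourhood of $A$, which is again a ball or halfspace. Points of $A$ are rounded into $A'$. Points at distance at least $\rho$ from $A$ are not. So the rounded pair satisfies Definition 2, and Theorem 5 applies at level $j$. If $j>N$, the upper bound exceeds $1$ and is trivial.

At every other level $i$, the estimate is at least $\kappa^*$ with probability at least $1-\delta_i$. Finally, $\sum_i\delta_i\le\delta$. ∎

## D. Proofs of Theorem 8, Corollary 9 and Theorem 10

**Lemma 12.** *Fix $H$ and $\epsilon\in(0,1/4]$, and draw $G$ at random from a finite family. Suppose that every $f:\mathcal X\to[-1,1]$ satisfies*

$$\Pr\big(|\mathbf E_Gf-\mathbf E_Hf|>\tau/(4\epsilon)\big)<1/(3Q).$$

*Then no SQ estimator with $Q$ queries of precision $\tau$ achieves $|\hat\kappa-\kappa^*|<\epsilon$ with probability at least $2/3$ for every $G$ in the family and both $\kappa^*\in\{1-4\epsilon,1-2\epsilon\}$.*

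*Proof.* Consider the reference run in which every query $f$ is answered by $\mathbf E_Hf$. Call $G$ *exposed* if some query of this run has $|\mathbf E_Gf-\mathbf E_Hf|>\tau/(4\epsilon)$. By a union bound and averaging, some $G$ is exposed with probability $\zeta<1/3$ over the estimator's coins.

Use the oracle that answers $\mathbf E_Hf$ whenever this is allowed. We have $F-H=(1-\kappa^*)(G-H)$. So when $G$ is not exposed, both values of $\kappa^*$ produce the reference run, and its output is correct for at most one of them. The two success probabilities sum to at most $1+\zeta<4/3$. ∎

**Proof of Theorem 8.** Encode $a\in\{0,\dots,q-1\}^\ell$ by the features $a_i$ and $a_ia_j$ for $i\le j$, padded with zeros to length $d$. Let $H$ be the law of the encoding of a uniform $a$.

Choose one nonzero $s\in\{0,\dots,q-1\}^\ell$ from each line through the origin of $\mathbb Z_q^\ell$. There are at least $q^{\ell-1}$ such lines. Let $G_s$ be $H$ conditioned on $\langle s,a\rangle\equiv0\pmod q$.

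With $H$-probability at least $1/2$, the integer $\langle s,a\rangle$ is not divisible by $q$. It then lies in $\{1,\dots,\ell(q-1)^2\}$. So some value $b\not\equiv0$ has probability at least $\gamma$. The condition $(\langle s,a\rangle-b)^2\le1/2$ is linear in the features, and it has $G_s$-probability zero. It therefore defines an anchor.

Put $\chi_s=q\,\mathbf 1[\langle s,a\rangle\equiv0]-1$, so that $\mathbf E_{G_s}f-\mathbf E_Hf=\mathbf E_H[\chi_sf]$. Under $H$, the functions $\chi_s$ are pairwise independent, with mean $0$ and variance $q-1$. Bessel's inequality gives

$$\sum_s(\mathbf E_{G_s}f-\mathbf E_Hf)^2\le q-1 .$$

For uniform $s$, the difference exceeds $\tau$ in absolute value with probability less than $q^{2-\ell}/\tau^2$. Lemma 12 with $\epsilon=1/4$ proves the first claim.

For $B=1/\gamma=d^2$, take the largest allowed $\ell$ and a prime $q\in[\ell,2\ell]$. The hypotheses hold for large $d$ and give the bound $d^{\Omega(\sqrt d)}$. Corollary 6 gives the matching upper bound. ∎

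**Proof of Corollary 9.** Use the same construction with $q=2$ and the largest allowed $\ell$. Then $\ell\le\sqrt{2d}$, so the anchor has mass at least $1/(2\ell)\ge1/(3\sqrt d)$.

An encoded LPN sample with secret $s'\in\{0,1\}^{\ell-1}$ has law $(G_s+H)/2$, where $s=(s',1)$. A uniform sample has law $H$, which is the case $\kappa^*=1$. Samples from $H$ can be generated directly. Comparing $\hat\kappa$ with $3/4$ therefore solves LPN on $\ell-1=\Theta(\sqrt d)$ bits. ∎

**Proof of Theorem 10.** A point consists of indices $i=(i_1,\dots,i_J)\in[M]^J$ and a sign $b$. Encode each index by its indicator vector and the sign by one bit, and pad with zeros. Let $H$ be uniform on these points.

For $s\in\{\pm1\}^{J\times M}$, let $G_s$ be $H$ conditioned on $b=\prod_js_{j,i_j}$. Let $\sigma_j$ be a majority sign in row $j$ of $s$. Consider the event that $s_{j,i_j}=\sigma_j$ for all $j$ and $b=-\prod_j\sigma_j$. It is a conjunction of literals in the encoding, hence a halfspace. Its $H$-mass is at least $2^{-J-1}$ and its $G_s$-mass is zero.

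For a query $f$,

$$V(s):=\mathbf E_{G_s}f-\mathbf E_Hf=M^{-J}\sum_i\frac{f(i,1)-f(i,-1)}2\prod_js_{j,i_j}.$$

For uniform $s$, this is a polynomial of degree at most $J$ with $\|V\|_2\le M^{-J/2}$. The hypercontractive inequality states that $\|V\|_r\le(r-1)^{J/2}\|V\|_2$ for $r\ge2$ (O'Donnell, 2014, Theorem 9.21).

Take $r=(2/J)\log(4Q)\ge2$. Markov's inequality gives

$$\Pr\big(|V|>(er/M)^{J/2}\big)\le e^{-Jr/2}=1/(4Q).$$

Lemma 12 now forces $\tau/(4\epsilon)<(er/M)^{J/2}$, which is the stated bound.

For the last assertion, take $J=\lfloor\log_2d\rfloor-1$ and $M=\lfloor(d-1)/J\rfloor$. Increase $Q$ if necessary so that $\log(4Q)\ge J$. ∎

## E. Proof of Theorem 11

*Matching moments on a line.* Let $T_d$ be the Chebyshev polynomial of degree $d$. Define $s_*>0$ by $T_d(1+4s_*)=3$. Then $1+4s_*=\cosh(\operatorname{arccosh}(3)/d)$, so $3/(8d^2)\le s_*\le1/2$.

Take the nodes $s_j=(\cos(j\pi/d)-1)/4\in[-1/2,0]$ for $j=0,\dots,d$. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that $f(s_*)=\sum_jc_jf(s_j)$ for every polynomial $f$ of degree at most $d$.

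Taking $f=1$ and $f(s)=T_d(1+4s)$ shows that $\sum_jc_j=1$ and $\sum_j|c_j|=3$. Hence

$$\sigma_0=\tfrac12\sum_{c_j>0}c_j\delta_{s_j},\qquad\sigma_1=\sum_{c_j<0}|c_j|\delta_{s_j}$$

are probability measures. The signed measure $\nu=\sigma_0-\frac12\sigma_1-\frac12\delta_{s_*}$ has total variation norm $2$ and annihilates polynomials of degree at most $d$.

*The instances.* For a unit vector $v$, let $P_{v,s}$ be uniform on the points of the sphere with $\langle v,x\rangle=s$. Put $H=P_{v,s_*}$ and $G_i=\int P_{v,s}\,d\sigma_i(s)$. Then $F_0-F_1=\int P_{v,s}\,d\nu(s)$.

Let $A$ be the closed ball about $v$ of radius $\sqrt{2-2s_*}$. Then $H(A)=1$. The distance from $A$ to the supports of $G_0$ and $G_1$ is at least

$$\sqrt2-\sqrt{2-2s_*}\ge s_*/\sqrt2\ge1/(4d^2).$$

*Choosing $v$.* We use the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). The operator sending $f$ to the function $v\mapsto\mathbf E_{P_{v,s}}f$ multiplies spherical harmonics of degree $l$ by

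$$q_l(s)=\mathbf E\big(s+\mathrm i\sqrt{1-s^2}\,Y\big)^l .$$

Here $q_l$ is a polynomial of degree $l$, and $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The spherical cap bound gives $\Pr(|Y|>1/2)\le2e^{-(d-1)/8}$ (Ball, 1997, Lemma 2.2). So for $|s|\le1/2$ and $l>d$,

$$|q_l(s)|\le2^{-l/2}+2e^{-(d-1)/8}\le3e^{-(d-1)/8}.$$

The multipliers $\int q_l\,d\nu$ therefore vanish for $l\le d$. For all other $l$ they have modulus at most $\omega:=6e^{-(d-1)/8}$.

Let $(h_j)$ be an orthonormal basis of the RKHS, which is separable because $k$ is continuous. For uniform $v$ and $x$, Parseval's identity gives

$$\mathbf E_v\|\phi(F_0)-\phi(F_1)\|^2=\sum_j\mathbf E_v\big(\mathbf E_{F_0}h_j-\mathbf E_{F_1}h_j\big)^2\le\omega^2\sum_j\mathbf E_xh_j(x)^2=\omega^2\,\mathbf E_xk(x,x)\le\omega^2 .$$

So some $v$ has $\|\phi(F_0)-\phi(F_1)\|\le\omega$.

*Separability.* Let $h$ witness the separability of $k,G_0,H$. Since $\mathbf E_{G_1}h\ge\inf h$,

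$$\alpha-\beta'\le\mathbf E_Hh+\mathbf E_{G_1}h-2\mathbf E_{G_0}h=2\langle h,\phi(F_1)-\phi(F_0)\rangle\le2\omega .$$

If $\beta'\le\alpha/2$, then $\alpha\le4\omega=24e^{-(d-1)/8}$. ∎
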